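# MULTIPLIER METHODS WITH VANISHING PENALTIES AND THE AVERAGE COMPLEXITY OF MONOTONE PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine asymptotically how many proximal steps with parameter at most $c$ are needed to solve $w\in T(z)$ to residual $\varepsilon$. The operator $T$ is maximal monotone on a Euclidean space of fixed dimension, and only a bound on the solutions is assumed. The vector $w$ is uniform on a cube, methods may be randomized, and the cost is the expected number of steps for the worst $T$. With $\Lambda=\log(1/\varepsilon)$, the answer is

$$(1+o(1))\,\frac{\Lambda}{\log\max\{1,c\}+\frac12\log\Lambda}\qquad\text{whenever }|\log c|\le\Lambda^{o(1)}.$$

Thus the penalty parameter of a multiplier method can tend to zero faster than every power of $1/\Lambda$ without affecting even the leading constant. If $c$ is at most a fixed positive power of $\varepsilon$, order $\Lambda$ steps are necessary. The results are applied to convex programs in Hilbert space with finitely many constraints and a Slater point, and to finite-dimensional monotone variational inequalities.

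## 1. INTRODUCTION

Consider the convex programs

$$(\mathrm P_u)\qquad \text{minimize } f_0(x)\ \text{ over } x\in X\ \text{ with } f_i(x)+u_i\le 0,\quad i=1,\dots,m.$$

Here $X$ is a closed convex set in a Hilbert space $H$, and the $f_i$ are convex and continuously differentiable. A *multiplier step* with center $p\in\mathbb R^m$ and penalty $c>0$ computes

$$x\in\arg\min_X\Big\{f_0+\frac1{2c}\sum_i\max\{0,p_i+c(f_i+u_i)\}^2\Big\},\qquad y_i=\max\{0,p_i+c(f_i(x)+u_i)\}.\tag{1}$$

The Hestenes–Powell method takes $y$ as its next center. Rockafellar [1], [2] analyzed this method, and a proximal variant that extends to variational inequalities, through the theory of maximal monotone operators. He deduced from Mignot's theorem [3] that in finite dimensions almost every solvable problem has a linear rate of convergence; see also [4]. The rate becomes superlinear when $c\to\infty$.

As [1] explains, this creates a conflict. A large $c$ brings back the difficulties of penalty methods, whereas a small $c$ makes the iteration slow. On a simple quadratic problem the method takes about $\Lambda/\log(1+c)$ steps to reach accuracy $\varepsilon=e^{-\Lambda}$.

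We ask how much of this conflict is intrinsic. Keep the subproblem (1), but allow the centers to be chosen freely. Following the generic viewpoint of [1], let the functions be arbitrary and let $u$ be uniform on a cube within the Slater margin. For fixed $m$ and a fixed bound on the multipliers, the least possible expected number of subproblems turns out to be

$$(1+o(1))\,\frac{\Lambda}{\log\max\{1,c\}+\frac12\log\Lambda},\qquad\text{provided }|\log c|\le\Lambda^{o(1)}.\tag{2}$$

For fixed $c$ this is $(2+o(1))\Lambda/\log\Lambda$, which corresponds to accuracy $k^{-(1/2+o(1))k}$ from $k$ subproblems. No second derivatives or nondegeneracy conditions are involved. More surprisingly, the count is the same for $c=\Lambda^{-100}$. The penalty cannot be discarded altogether, however: for $c\le\varepsilon^\alpha$ with $\alpha>0$, every method needs order $\Lambda$ steps.

Superlinear convergence without large penalties has previously been obtained from regularity assumptions. Examples are second-order multiplier iterations [5], secant acceleration of proximal and fixed-point iterations [6], [7], and proximal Newton methods [8]. Rates of the form $(C/k)^{k/2}$ are known for quasi-Newton methods when the Jacobian is Lipschitz [9], [10]. A general monotone operator has no such regularity, even at almost every point.

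Our averaging is a form of smoothed analysis [11]. That approach has given linear rates for matrix games [12], and the rates of nondegenerate problems after random quadratic perturbations [13]. For scalar equations, bisection is optimal in the worst case [14], while secant methods are much faster on random smooth functions [15]. Here the operator is the worst one, and only the right side is random. We know of no earlier result giving (2), or giving $o(\Lambda)$ steps with vanishing penalties for general monotone problems.

The proof starts from the principle that a function of bounded slope is nearly affine at most scales, as in Dorronsoro's theorem [16]. Euclidean estimates of this kind are inadequate for small $c$, because a proximal step can magnify their errors by $1/c$. We measure errors instead in the metric defined by $cI$ plus the symmetric part of the averaged derivative of $T^{-1}$. A log-determinant potential, of the type familiar from quasi-Newton theory [17], bounds the accumulated variation of this metric by a constant times $\log(2+1/c)$. Korn's inequality then controls the skew part in the same metric. The algorithm learns the metric from the subproblems, reuses each secant matrix as in Shamanskii's method [18], and recovers from failures by ellipsoid cuts as in [19].

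The results are asymptotic in $\varepsilon$ for fixed dimension, and they count subproblems rather than the work inside them. The parameters below are chosen for the proof, not for computation. The exact complexity between the range in (2) and the range $c\le\varepsilon^\alpha$ is not determined here.

## 2. MONOTONE OPERATORS AND PROXIMAL STEPS

Fix $n\ge1$ and $R\ge1$. Let $\mathcal C(n,R)$ be the class of maximal monotone operators $T$ on $\mathbb R^n$ whose inverse $S=T^{-1}$ satisfies

$$\emptyset\ne S(t)\subset B(0,R)\qquad\text{for all }t\in[-1,2]^n.$$

Throughout, $w$ is uniform on $W=[0,1)^n$. A *proximal step* with center $p$, parameter $c>0$ and tolerance $\tau\in[0,\frac12]$ returns some pair $(z,v)$ such that

$$w+v\in T(z),\qquad |z+cv-p|\le\tau c|v|.\tag{3}$$

We call $v$ the *residual*. The step is *exact* if $\tau=0$, and then $z=(I+c(T-w))^{-1}(p)$.

A method chooses its centers and parameters measurably from $w$, the earlier responses and its own random numbers. Its cost $N$ is the number of steps up to the first one with $|v|\le\varepsilon$. This last pair is not required to satisfy the inequality in (3). Define

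$$N^*(\varepsilon,c)=\inf_{\text{methods}}\ \sup_{T\in\mathcal C(n,R)}\mathbb E N,$$

where the methods use exact steps with parameters in $(0,c]$.

Write $\Lambda=\log(1/\varepsilon)$, $c_+=\max\{1,c\}$ and $c_-=\min\{1,c\}$. The symbol $\operatorname{av}_U$ denotes the average over $U$, and $\operatorname{sym}$ the symmetric part of a matrix. Constants $C$ depend only on $n$ and $R$.

We use two facts from real analysis.

* The map $S$ is single-valued and continuous at almost every point of $(-1,2)^n$. Its distributional derivative $\nabla S$ is a matrix measure, with total variation at most $C$ on $(-\frac34,\frac74)^n$. The measure $M=\operatorname{sym}\nabla S$ is positive semidefinite [20].
* For every smooth vector field $F$ on a closed ball $U$ of radius $r$, there are a vector $a$ and a skew matrix $K$ such that
$$\operatorname{av}_U|F(h)-a-Kh|\le Cr\operatorname{av}_U\|\operatorname{sym}\nabla F\|.\tag{4}$$
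This is the Korn–Poincaré inequality in $L^1$ [21].

We also need an elementary bound. If $F$ is monotone and nonempty-valued on $B(t,\delta)$, then

$$|g|\le3\cdot4^n\operatorname{av}_{B(t,\delta)}|F|\qquad\text{for all }g\in F(t).\tag{5}$$

Indeed, let $t'$ lie within $\delta/4$ of $t+\delta g/(2|g|)$. Then $F(t')\cdot(t'-t)\ge g\cdot(t'-t)\ge\delta|g|/4$, so $|F(t')|\ge|g|/3$.

Call $w$ *calm* if $S(w)$ is a single point $z^*$ and

$$|z-z^*|\le\Lambda^2|v|\qquad\text{whenever }z\in S(w+v),\ |v|\le\tfrac14.$$

**Proposition 1**

*The probability that $w$ is not calm is at most $C\Lambda^{-2}$.*

**Proof**

Let $\mathcal M(w)=\sup_{r\le1/2}r^{-n}|\nabla S|(B(w,r))$. Suppose $S$ is single-valued and continuous at $w$. Summing Poincaré's inequality over the balls $B(w,2^{-i}r)$ gives $\operatorname{av}_{B(w,r)}|S-z^*|\le Cr\mathcal M(w)$ for $r\le\frac12$. Now apply (5) to $S-z^*$ on $B(w+v,|v|)$. This gives $|z-z^*|\le C|v|\mathcal M(w)$. The Hardy–Littlewood inequality $\mathbb P(\mathcal M>a)\le C/a$ finishes the proof. ∎

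For $t\in W$, let $M_j(t)$ be the average of $M$ over the half-open dyadic cube of side $2^{-j}$ containing $t$. Put

$$\Gamma_j=c_-I+M_j,\qquad \phi_j=\mathbb E\log\det\Gamma_j(w).$$

**Proposition 2**

*The sequence $\phi_j$ is nonincreasing, and $\phi_0-\phi_j\le n\log(1+C/c_-)$. For $j<j'$, the matrix $Z=\Gamma_j^{-1/2}\Gamma_{j'}\Gamma_j^{-1/2}$ satisfies*

$$\mathbb E\|Z-I\|\le2\sqrt{n(\phi_j-\phi_{j'})}.$$

**Proof**

The matrices $\Gamma_j(w)$ form a martingale, so $\mathbb EZ=I$. If $\lambda_i$ are the eigenvalues of $Z$, then

$$\phi_j-\phi_{j'}=\mathbb E\sum_i(\lambda_i-1-\log\lambda_i)\ge\mathbb E\sum_i(\sqrt{\lambda_i}-1)^2.$$

Since $\mathbb E\sum_i(\sqrt{\lambda_i}+1)^2\le4n$, the estimate for $Z$ follows from the Cauchy–Schwarz inequality. Finally, $\phi_0\le n\log(c_-+C)$ and $\phi_j\ge n\log c_-$. ∎

**Proposition 3**

*Suppose that some $z^*\in S(w)$ lies in $B(p_0,d)$. There is a procedure $\mathrm{CUT}(p_0,d,\rho)$ that obtains a residual $|v|\le\rho$ within*

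$$1+2n(n+1)\log\big(1+2d/(c\rho)\big)$$

*proximal steps with parameter $c$.*

**Proof**

Run the ellipsoid method from $B(p_0,d+c\rho/2)$. At the current center $p$, take a proximal step and keep the half-space $\{p':v\cdot(p'-p)\le0\}$. Monotonicity and (3) give

$$v\cdot(p-z^*)\ge(1-\tau)c|v|^2\ge c|v|^2/2.$$

As long as $|v|>\rho$, the cut therefore keeps all of $B(z^*,c\rho/2)$. Each cut multiplies the volume of the ellipsoid by at most $e^{-1/(2n+2)}$ [22], and the bound follows. ∎

## 3. A SECANT ALGORITHM FOR MONOTONE OPERATORS

Fix $0<\eta<1/14$ and assume that $|\log c|\le\Lambda^{\eta/4}$. In this section $\varepsilon$ is sufficiently small in terms of $n,R,\eta$. All $o(\cdot)$ estimates refer to $\varepsilon\to0$ and depend only on these three quantities.

Every step of the following algorithm has parameter $c$ and tolerance $\tau=1/(\Lambda c_+)$. The algorithm stops as soon as a residual satisfies $|v|\le\varepsilon$. The vectors $\xi_l$ are drawn afresh, uniformly from the unit ball, and $d_i$ denotes the $i$th column of $D$.

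*Parameters:*

$$b=\lceil\Lambda^\eta\rceil,\qquad\kappa=\Lambda^3c_+/c_-,\qquad\theta=b^7\Lambda^{-1/2}/c_+,\qquad\rho_s=\kappa^{-4}(\kappa^2\theta^b)^s.$$

*Start:* run $\mathrm{CUT}(0,R,\rho_0)$.

*Cycle $s=0,1,\dots$:* a pair $(z,v)$ with $|v|\le\rho_s$ is at hand. Put $r=\kappa\rho_s$.

1. *Scaling.* Set $D=r\sqrt c\,I$, and repeat the following $\lceil5\log\kappa\rceil$ times. Take steps at the $n$ centers $z+d_i$, let $V$ be the matrix of their residuals, and replace $D$ by
$$D\big(r^{-2}\operatorname{sym}(V^{\mathsf T}D)+\tfrac14I\big)^{-1/2}.$$
2. *Secant matrix.* Take steps at $p^0=z+D\xi_0$ and at $p^0+d_i$, with residuals $v^0$ and $v_i$. Set $G=D[v_1-v^0,\dots,v_n-v^0]^{-1}$.
3. *Extrapolation.* For $l=1,\dots,b$, take a step at $p^l=p^{l-1}-Gv^{l-1}+\theta^lD\xi_l$, with residual $v^l$.
4. *Test.* If $|v^b|\le\rho_{s+1}$, pass the last pair to the next cycle. Otherwise, or if a matrix operation was undefined, the cycle *fails*. In that case obtain the next pair from $\mathrm{CUT}(z,\Lambda^2\rho_s,\rho_{s+1})$. If this call exceeds the allowance in Proposition 3, abandon the cycles and run $\mathrm{CUT}(0,R,\varepsilon)$.

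**Theorem 1**

*Let $0<\eta<1/14$ and $|\log c|\le\Lambda^{\eta/4}$, and let $\varepsilon$ be sufficiently small. For every $T\in\mathcal C(n,R)$ and every $w\in W$, the algorithm ends with $|v|\le\varepsilon$. For $w$ uniform on $W$,*

$$\mathbb EN\le(1+o(1))\,\frac{\Lambda}{\log c_++(\frac12-7\eta)\log\Lambda},\tag{6}$$

*uniformly in $T$, in $c$, and in the errors permitted by (3).*

Three propositions lead to the proof. Let $s^*$ be the least $s$ with $\rho_s\le\varepsilon$. The definitions give

$$\theta\to0,\qquad\log(1/\theta)\le\log\kappa\le2b^{1/4},\qquad\rho_{s+1}\le\kappa^{-11}\rho_s,\tag{7}$$

$$s^*b=(1+o(1))\Lambda/\log(1/\theta),\qquad s^*\ge\Lambda/(3b^{5/4}).\tag{8}$$

For a calm $w$ and a symmetric matrix $\Sigma\succeq cI$, define the monotone map

$$\Phi(h)=\Sigma^{-1/2}\big[S(w+\Sigma^{-1/2}h)-z^*\big]+c\Sigma^{-1}h.$$

With $r=\kappa\rho_s$, calmness implies

$$|\Phi(h)|\le(1+\Lambda^2/c)|h|\le(2\kappa/\Lambda)|h|\qquad\text{for }|h|\le6r.\tag{9}$$

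Call $w$ *regular for cycle $s$* if it is calm and there are a symmetric $\Sigma$ with $cI\preceq\Sigma\preceq(c+b)I$ and a skew $K$ such that the error $e(h)=\Phi(h)-(I+K)h$ satisfies

$$\operatorname{av}_{B(0,r')}|e|\le\theta b^{-3}r'\qquad\text{for }r\theta^b\le r'\le6r.\tag{10}$$

This property does not depend on the run of the algorithm.

**Proposition 4**

*The expected number of indices $s<s^*$ for which $w$ is not regular is at most $Cs^*/b$.*

**Proof**

For each $s$, choose $j<j'$ by

$$\kappa^3\rho_s<2^{-j}\le2\kappa^3\rho_s,\qquad\tfrac12\kappa^{-7}\rho_{s+1}<2^{-j'}\le\kappa^{-7}\rho_{s+1},$$

and put $\Delta_s=\phi_j-\phi_{j'}$. By (7), the ranges $[j,j']$ belonging to $s$ and $s+2$ do not overlap. Proposition 2 therefore gives $\sum_s\Delta_s\le C\log\kappa$. By (7), (8) and the Cauchy–Schwarz inequality,

$$\sum_{s<s^*}\sqrt{\Delta_s}\le Cs^*b^{3/4}\Lambda^{-1/2}.\tag{11}$$

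Now fix $s$, and take $\Sigma=cI+M_j(w)$. Let $W_s$ be the set of calm $w$ that satisfy $\|M_j(w)\|\le b$ and lie farther than $\kappa^2\rho_s$ from the boundary of their dyadic cube of side $2^{-j}$. Since $\mathbb E\|M_j\|\le C$, Proposition 1 gives $\mathbb P(w\notin W_s)\le C/b$.

Put $r_i=6r2^{-i}$. Let $i^*$ be the first index with $r_{i^*}\le r\theta^b\kappa^{-2}=\kappa^{-3}\rho_{s+1}$. Then $i^*\le Cb^{5/4}$. Let $\psi$ be a standard mollifier of radius $\sigma=\kappa^{-5}\rho_{s+1}$. With $Z$ as in Proposition 2, define on $W$

$$\chi=\frac b{c_+}\,\psi*\|Z-I\|+\frac1c\,\|\psi*(M-M_{j'})\|+\frac{|S-\psi*S|}{\sqrt c\,r_{i^*}}.$$

In the first two terms, the functions and measures being convolved are restricted to $W$.

The measure $M-M_{j'}$ has zero mass on each dyadic cube of side $2^{-j'}$, so its convolution with $\psi$ has $L^1$ norm at most $C2^{-j'}/\sigma$. Also $\|S-\psi*S\|_{L^1(W)}\le C\sigma$. Together with Proposition 2, these estimates yield

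$$\int_W\chi\le C\big(b\sqrt{\Delta_s}/c_++1/\kappa\big).\tag{12}$$

For $w\in W_s$ put

$$\omega_i=\operatorname{av}_{h\in B(0,r_i)}\chi(w+\Sigma^{-1/2}h),\qquad\omega=\sum_{i=0}^{i^*}\omega_i.$$

The points $w+\Sigma^{-1/2}h$ used here, and their $\sigma$-neighborhoods, lie in the cube of $w$. The matrix $\Sigma$ is constant on that cube. Hence Fubini's theorem gives $\int_{W_s}\omega_i\le\int_W\chi$. By (11) and (12),

$$\sum_{s<s^*}\int_{W_s}\omega\le Cs^*b^3\Lambda^{-1/2}/c_+=Cs^*\theta b^{-4}.\tag{13}$$

It remains to show that a small $\omega$ implies (10). Let $\tilde\Phi$ be defined like $\Phi$, with $\psi*S$ in place of $S$. On $B(0,6r)$,

$$\operatorname{sym}\nabla\tilde\Phi-I=\Sigma^{-1/2}\big[\psi*(M_{j'}-M_j)+\psi*(M-M_{j'})\big]\Sigma^{-1/2},$$

where the bracket is evaluated at $w+\Sigma^{-1/2}h$. We have $\|\Sigma^{-1}\|\le1/c$ and $\|\Sigma^{-1/2}\Gamma_j^{1/2}\|^2\le(1+b)/c_+$. Thus the first two terms of $\chi$ control $\operatorname{sym}\nabla\tilde\Phi-I$, and the third controls $(\Phi-\tilde\Phi)/r_i$. Applying (4) to $\tilde\Phi(h)-h$, we obtain vectors $a_i$ and skew matrices $K_i$ with

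$$\operatorname{av}_{B(0,r_i)}|\Phi(h)-h-a_i-K_ih|\le Cr_i\omega_i.$$

Every affine map satisfies $|a|+\delta\|K\|\le C\operatorname{av}_{B(0,\delta)}|a+Kh|$. Comparing consecutive balls therefore gives

$$|a_i-a_{i+1}|+r_i\|K_i-K_{i+1}\|\le Cr_i(\omega_i+\omega_{i+1}).$$

On the smallest ball, (9) gives $|a_{i^*}|\le Cr_{i^*}(\omega+\kappa)$. Summing, we get $\|K_i-K_0\|\le C\omega$ and $|a_i|\le Cr_i\omega+C\kappa r_{i^*}$. With $K=K_0$ it follows that

$$\operatorname{av}_{B(0,r')}|e|\le Cr'(\omega+1/\kappa)\qquad\text{for }r\theta^b\le r'\le6r.$$

Since $1/\kappa=o(\theta b^{-3})$, a point of $W_s$ is regular unless $\omega>\theta b^{-3}/C$. Markov's inequality and (13) complete the proof. ∎

For a regular $w$, write $Q=I+K$. Then $\|Q^{-1}\|\le1$ because $K$ is skew, and $\|Q\|\le\kappa$ by (9) and (10). We express centers and residuals in the coordinates

$$\hat p=Q^{-1}\Sigma^{-1/2}(p-z^*),\qquad\hat v=\Sigma^{1/2}v.$$

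The next result says that in these coordinates a proximal step is nearly the identity map.

**Proposition 5**

*Let $w$ be regular for cycle $s$, and let $(z,v)$ be any response satisfying (3) at a center $p$.*

*(a) If $|\hat p|\le4r$, then $|Q(\hat v-\hat p)|=o(r)$.*

*(b) Let $r\theta^b\le r'\le r$. If $\hat p$ is random, lies in $B(0,4r')$, and has density at most $C(r')^{-n}$, then $|\hat v-\hat p|\le12\theta r'/b$ with probability at least $1-Cb^{-2}$.*

**Proof**

For $z'\in S(w+v')$, monotonicity and (3) give

$$(z'+cv'-p)\cdot(v'-v)\ge(1-\tau)c|v'-v|^2-\tau c|v'|\,|v'-v|\ge-\tau^2c|v'|^2.$$

Since $\Sigma\succeq cI$, this implies

$$(\Phi(h)-Q\hat p)\cdot(h-\hat v)\ge-\tau^2|h|^2.\tag{14}$$

Let $r'\le r$, $|\hat p|\le4r'$ and $6\tau r'\le\delta\le r'$. We claim that

$$\operatorname{av}_{B(\hat p,2\delta)}|e|\le2^{-n-1}\delta\quad\Longrightarrow\quad|\hat v-\hat p|\le12\delta.\tag{15}$$

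Write $\hat v-\hat p=d\nu$, where $d\ge0$ and $|\nu|=1$. The left side of (14) equals

$$|h-\hat p|^2-d\,\nu\cdot Q(h-\hat p)+e(h)\cdot(h-\hat v).$$

Average this over $h\in B(\hat p+\delta\nu,\delta)$. The middle term has average $-d\delta$, since $\nu\cdot Q\nu=1$. The average of $|e|$ on this ball is at most $\delta/2$, and $|h|\le6r'$ there. Hence

$$-\delta^2\le4\delta^2-d\delta+\tfrac12\delta(d+2\delta),$$

which proves (15).

For (b), take $\delta=\theta r'/b$. By (10) and Fubini's theorem, the average in (15) has expectation at most $C\theta b^{-3}r'=C\delta b^{-2}$. Now apply Markov's inequality.

For (a), first take $r'=r$ and $\delta=r/12$. The hypothesis of (15) holds by (10), so $|\hat v|\le5r$. By (3), $Q\hat p+\zeta\in\Phi(\hat v)$ for some $\zeta$ with $|\zeta|\le\tau|\hat v|$. The map

$$h\mapsto\Phi(h)-Kh-\hat v=(h-\hat v)+e(h)$$

is monotone, and its value at $\hat v$ contains $Q(\hat p-\hat v)+\zeta$. Apply (5) to this map on $B(\hat v,\gamma r)$ with $\gamma=\theta^{1/(n+1)}$. By (10),

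$$|Q(\hat p-\hat v)|\le5\tau r+C(\gamma+\gamma^{-n}\theta)r=o(r).\qquad∎$$

**Proposition 6**

*If $w$ is regular for cycle $s$, then the cycle fails with probability at most $C/b$, whatever happened before it.*

**Proof**

Put $Y=r^{-1}Q^{-1}\Sigma^{-1/2}D$. Initially $\|Y\|\le1$ and

$$\|Y^{-1}\|\le\|Q\|\sqrt{1+b/c}\le\kappa^2.$$

By calmness, the starting point of the cycle satisfies $|\Sigma^{-1/2}(z-z^*)|\le r/\Lambda$.

Consider a scaling round with $\|Y\|\le1$, and put $\hat V=\Sigma^{1/2}V$. Proposition 5(a) gives $\Sigma^{-1/2}D=Q\hat V+o(r)$, and hence $\hat V=rY+o(r)$. The skew matrix $K$ disappears on taking symmetric parts:

$$\operatorname{sym}(V^{\mathsf T}D)=\operatorname{sym}(\hat V^{\mathsf T}Q\hat V)+o(r^2)=r^2Y^{\mathsf T}Y+o(r^2).$$

The matrix whose inverse square root is taken therefore lies between $Y^{\mathsf T}Y+\frac18I$ and $Y^{\mathsf T}Y+\frac38I$. Consequently the new matrix $Y'$ satisfies

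$$\|Y'\|\le1,\qquad\|(Y')^{-1}\|^2\le1+\tfrac38\|Y^{-1}\|^2.$$

After $\lceil5\log\kappa\rceil$ rounds we have $\|Y\|\le1$ and $\|Y^{-1}\|^2\le2$.

Proposition 5(b), with $r'=r$, now applies to each of the $n+1$ centers used for the secant matrix. Except with probability $Cb^{-2}$, its conclusion holds at all of them. In that event

$$\Sigma^{1/2}[v_1-v^0,\dots,v_n-v^0]=r\big(Y+O(\theta/b)\big),$$

so $G$ is defined and $\hat G=Q^{-1}\Sigma^{-1/2}G\Sigma^{-1/2}=I+O(\theta/b)$.

The extrapolation formula becomes

$$\hat p^l=\hat p^{l-1}-\hat G\hat v^{l-1}+r\theta^lY\xi_l.$$

Suppose that

$$|\hat p^{l-1}|\le2r\theta^{l-1},\qquad|\hat v^{l-1}-\hat p^{l-1}|\le12r\theta^l/b,\tag{16}$$

as is the case for $l=1$. Then $|\hat p^{l-1}-\hat G\hat v^{l-1}|\le Cr\theta^l/b\le r\theta^l$. Thus $|\hat p^l|\le2r\theta^l$, and the conditional density of $\hat p^l$ is at most $C(r\theta^l)^{-n}$. By Proposition 5(b), (16) passes to the next index except with conditional probability $Cb^{-2}$.

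Except with total probability $C/b$, we reach $|\hat v^b|\le3r\theta^b$. Then $|v^b|\le3r\theta^b/\sqrt c\le\rho_{s+1}$. ∎

**Proof of Theorem 1**

Termination follows from the test in each cycle and Proposition 3. The start and parts 1–3 of the cycles together take at most

$$C\log\kappa+s^*(b+C\log\kappa)=(1+o(1))s^*b$$

steps. By Propositions 4 and 6, the expected number of failed cycles is at most $Cs^*/b$. Each repair takes at most $Cb\log\kappa\le Cb^{5/4}$ steps, so repairs contribute $O(s^*b^{1/4})$ to the expectation.

The cycles are abandoned only if $w$ is not calm. This has probability at most $C\Lambda^{-2}$ and costs at most $C\Lambda$ further steps. Now (6) follows from (8). ∎

**Remark 1**

The unit cube is only a normalization. Replacing $T$ by $(T-w_0)/\sigma$ handles a cube of side $\sigma$, with $c$ replaced by $\sigma c$ and $\varepsilon$ by $\varepsilon/\sigma$. Since $T^{-1}$ is locally bounded on the interior of its domain [23], every sufficiently small cube around an interior point of the range of $T$ is covered, for some $R$.

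**Remark 2**

The proof bounds $N$ by a deterministic main term plus a nonnegative term of smaller expected order. Hence (6) also holds when $w$ has any fixed bounded density on $W$. For calm $w$, the final point satisfies $|z-z^*|\le\Lambda^2\varepsilon$.

## 4. LOWER BOUND FOR ALL METHODS

The hard problems come from random distribution functions of the type studied by Dubins and Freedman [24].

**Theorem 2**

*Let $n\ge1$, $R\ge1$ and $\lambda=1+\log(1/c_-)$. If $\varepsilon\to0$ and $\lambda/\Lambda\to0$, then*

$$N^*(\varepsilon,c)\ge(1-o(1))\,\frac{\Lambda}{\log c_++\frac12\log(\Lambda/\lambda)}.\tag{17}$$

*For each $\alpha>0$ there is a constant $C_\alpha$ such that $N^*(\varepsilon,c)\ge\Lambda/C_\alpha$ whenever $c\le\varepsilon^\alpha$ and $\varepsilon$ is small. Both bounds hold already for subdifferentials $T=\partial f$, even if each step also reports $f(z)$.*

**Proof**

Put $\beta=\min\{\frac12,\sqrt{\lambda/\Lambda}\}$. Divide $[0,1]$ repeatedly into quarters, and attach to each resulting interval $I$ an independent variable $\xi_I$, uniform on $[-1,1]$. Define a probability measure $\nu$ by giving the four quarters of $I$, from left to right, the fractions

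$$\frac{1+\beta\xi_I}4,\quad\frac{1-\beta\xi_I}4,\quad\frac{1-\beta\xi_I}4,\quad\frac{1+\beta\xi_I}4$$

of its mass. These fractions lie between $\frac18$ and $q=(1+\beta)/4\le\frac38$.

The function $S(t)=\nu((-\infty,t])$ is continuous and nondecreasing, so $T=S^{-1}$ is a subdifferential in $\mathcal C(1,1)$. In dimension $n$ use $T^{-1}(t)=(S(t_1),0,\dots,0)$. The other coordinates carry no information about $S$, so it suffices to treat $n=1$. We bound the cost averaged over the $\xi_I$. Some realization is then at least as costly.

An exact step with center $p$ and parameter $c'\le c$ finds the point $t=w+v$ at which

$$S(t)+c'(t-w)=p.\tag{18}$$

We also reveal $\int_0^tS$, which determines $f(z)$ by conjugacy.

Fix $w$, not an endpoint of any interval, and let $I_j$ be the interval of length $4^{-j}$ containing it. Let $\mathcal G_j$ be generated by the method's random numbers and by all the $\xi_I$ except $\xi_{I_j},\xi_{I_{j+1}},\dots$. Outside the interior of $I_j$, the function $S$ is $\mathcal G_j$-measurable. So is $\int_0^tS$, because the symmetric subdivision keeps the barycenter of $\nu|_{I_j}$ at the midpoint of $I_j$.

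Let $t_k$ be the point found at step $k$, continuing the method arbitrarily after it stops. Set $J_0=0$, and let $J_{k+1}$ be the least $j>J_k$ with $t_{k+1}\notin\operatorname{int}I_j$. The left side of (18) is increasing in $t$. Its values outside $\operatorname{int}I_j$ therefore decide whether the response lies in $\operatorname{int}I_j$, and they determine the response when it does not. By induction, $J_k$ is a stopping time, and the first $k$ responses and the next query are $\mathcal G_{J_k}$-measurable.

We next bound the progress of one step. Put $m_j=4^j\nu(I_j)$. Let $d_j$ be the least $d\ge1$ such that $I_{j+1+d}$ contains neither endpoint of $I_{j+1}$.

One endpoint of $I_{j+1}$ is an endpoint or the midpoint of $I_j$, and the value of $S$ there does not depend on $\xi_{I_j}$. The segment from that point to $w$ carries at least the fraction $8^{-d_j}$ of the mass of $I_{j+1}$. With all other variables fixed, $S(w)$ is consequently an affine function of $\xi_{I_j}$ whose slope has magnitude at least $\frac14\beta\,8^{-d_j}\nu(I_j)$.

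Suppose $J_k=j$. If $J_{k+1}>j+l$ with $l\ge1$, then $t_{k+1}\in I_{j+l}$, and (18) forces

$$|p-S(w)|\le\big(\nu(I_j)+c4^{-j}\big)q^l.$$

Given $\mathcal G_j$, this has probability at most $A_jq^l$, where $A_j=4\cdot8^{d_j}(1+c/m_j)/\beta$. Summing over $l$, we obtain

$$\mathbb E(J_{k+1}-J_k\mid\mathcal G_j)\le C+\frac{\log A_j}{\log(1/q)}\qquad\text{on }\{J_k=j\}.\tag{19}$$

Take an integer $a\ge3$ such that $J=\lfloor\Lambda/\log4\rfloor-a$ is positive. Since $\mathbb E(1\pm\beta\xi_I)^{-2}=(1-\beta^2)^{-1}$, the sequence $m_j^{-2}$ is a submartingale. Moreover

$$\mathbb Em_J^{-2}\le e^{2\beta^2J}\le e^{2\lambda}=e^2/c_-^2.$$

Doob's inequality gives $\mathbb P(\min_{j\le J}m_j<c_-/a)\le e^2/a^2$.

Let $k^*\le J$ be the first $k$ for which $J_k\ge J$ or $m_{J_k}<c_-/a$. For $k<k^*$ we have $1+c/m_{J_k}\le2ac_+$. The indices $J_k$ are distinct, so summing (19) over $k<k^*$ gives

$$J\Big(1-\frac{e^2}{a^2}\Big)\le\mathbb EJ_{k^*}\le g\,\mathbb Ek^*+C\sum_{j<J}\max\{0,d_j-a\},\qquad g=Ca+\frac{\log(c_+/\beta)}{\log(1/q)}.$$

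If $w$ is farther than $\varepsilon$ from the endpoints of $I_J$, a residual $|v|\le\varepsilon$ at step $k$ implies $J_k>J$, and so $N\ge k^*$. This condition excludes a set of $w$ of measure at most $2\cdot4^{-a}$. For uniform $w$ we also have $\mathbb P(d_j>d)=2\cdot4^{-d}$ for $d\ge1$. Integrating over the remaining $w$ yields

$$\mathbb EN\ge(1-C/a^2)\,J/g.$$

If $\lambda/\Lambda\to0$, take $a=\lceil\sqrt{\log(1/\beta)}\rceil$. Then $g=(1+o(1))\log(c_+/\beta)/\log4$, and (17) follows. If $c\le\varepsilon^\alpha$, then $c_+=1$ and $\beta\ge\min\{\frac12,\sqrt\alpha\}$, so a large constant $a$ gives the second assertion. ∎

**Corollary**

*Fix $n\ge1$ and $R\ge1$. If $\varepsilon\to0$ and $|\log c|\le\Lambda^{o(1)}$, then*

$$N^*(\varepsilon,c)=(1+o(1))\,\frac{\Lambda}{\log c_++\frac12\log\Lambda}.$$

**Proof**

Theorem 1 applies with every sufficiently small $\eta$, and $\log\lambda=o(\log\Lambda)$ in Theorem 2. ∎

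## 5. APPLICATION TO CONVEX PROGRAMMING

We return to $(\mathrm P_u)$. Only the $m$ constraint levels are random. The space $H$ may be infinite-dimensional, and the primal solution need not be unique.

**Theorem 3**

*Suppose that the minimum in (1) is always attained, and that some $\tilde x\in X$ satisfies*

$$f_i(\tilde x)\le-3\quad(i=1,\dots,m),\qquad f_0(\tilde x)-\inf_Xf_0\le R,$$

*where $R\ge3$. Let $u$ be uniform on $[0,1)^m$, and let $\eta,c,\varepsilon$ be as in Theorem 1. Then the algorithm of §3, executed with the multiplier steps (1), ends with an exact Kuhn–Tucker pair for a problem $(\mathrm P_{u+v})$ with $|v|\le\varepsilon$. Its expected number of steps satisfies (6), uniformly over all such programs for fixed $m$ and $R$.*

*The lower bounds of Theorem 2 hold on this class for every method that learns about the program only from multiplier steps with penalties at most $c$, and from the values and gradients of the $f_i$ at the returned minimizers. In particular, (2) is the optimal expected number of steps in its stated range.*

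**Proof**

Let $T=-\partial g$, where $g$ is the dual objective of $(\mathrm P_0)$. Then $T^{-1}(u)$ is the set of maximizers of $g(y)+u\cdot y$. For $u\in[-1,2]^m$ and $y\ge0$,

$$g(y)+u\cdot y\le f_0(\tilde x)-\sum_iy_i,\qquad g(0)=\inf_Xf_0.$$

Since $g$ is upper semicontinuous, maximizers exist and have norm at most $R$. Thus $T\in\mathcal C(m,R)$.

Given (1), put $v=(p-y)/c$. The point $x$ minimizes $f_0+\sum_iy_if_i$ over $X$. Also $f_i(x)+u_i+v_i\le0$, with equality when $y_i>0$. Hence $(x,y)$ is a Kuhn–Tucker pair for $(\mathrm P_{u+v})$, and $(y,v)$ is an exact proximal step with $w=u$. This is the correspondence established in [2]. Theorem 1 now applies.

For the lower bounds, take $X=H=\mathbb R^m$ and

$$f_i(x)=x_i,\qquad f_0(x)=\int_0^{-x_1}S(t)\,dt,$$

with $S$ as in the proof of Theorem 2. The hypotheses hold with $\tilde x=(-3,\dots,-3)$, and $T^{-1}(u)=(S(u_1),0,\dots,0)$. The minimizer in (1) can be taken to be $x=-(u+v)$. The values and gradients there are determined by the information revealed in that proof. ∎

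## 6. APPLICATION TO VARIATIONAL INEQUALITIES

Now let $H=\mathbb R^d$, and replace $\nabla f_0$ by a continuous monotone map $A:H\to H$. Fix $\mu>0$. For $w=(w',u)$, consider the system

$$\begin{gathered}x\in X,\qquad y\ge0,\qquad f_i(x)+u_i\le0,\qquad y_i(f_i(x)+u_i)=0,\\ \mu w'-A(x)-\sum_iy_i\nabla f_i(x)\in N_X(x),\end{gathered}\tag{20}$$

where $N_X$ is the normal cone. Writing (20) as $w\in T_\mu(\mu x,y)$ defines an operator $T_\mu$, which is maximal monotone [1, Propositions 1 and 5].

For a center $p=(\mu\bar x,\bar y)$, the proximal multiplier step of [1] uses

$$y_i(x)=\max\{0,\bar y_i+c(f_i(x)+u_i)\},$$

$$A_p(x)=A(x)-\mu w'+\sum_iy_i(x)\nabla f_i(x)+\frac{\mu^2}c(x-\bar x).$$

It solves $0\in A_p(x)+N_X(x)$ approximately. This subproblem is strongly monotone with modulus $\mu^2/c$, which is one reason to prefer a small $c$. For $x\in X$, let $g$ be the element of least norm in $A_p(x)+N_X(x)$, and set

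$$z=(\mu x,y(x)),\qquad v=(p-z)/c+(g/\mu,0).$$

**Theorem 4**

*Suppose that $T_\mu\in\mathcal C(d+m,R)$ and that $w$ is uniform on $[0,1)^{d+m}$. Let $\eta,c,\varepsilon$ be as in Theorem 1. Execute the algorithm of §3 with proximal multiplier steps, ending each subproblem when $|v|\le\varepsilon$ or*

$$|g|\le\frac{\mu}{2c\,c_+\Lambda}\,|z-p|.\tag{21}$$

*Then the final pair $(x,y(x))$ solves (20) with $w+v$ in place of $w$, where $|v|\le\varepsilon$. The expected number of subproblems satisfies (6).*

**Proof**

Substitution in (20) shows that $w+v\in T_\mu(z)$. With $\tau=1/(\Lambda c_+)$, rule (21) gives

$$|z+cv-p|=c|g|/\mu\le\tfrac12\tau|z-p|.$$

Hence $c|v|\ge\frac12|z-p|$, and (3) holds. The conclusion follows from Theorem 1. ∎

**Remark**

Like the stopping rule of [1], condition (21) involves no function values. Taking $A=\nabla f_0$ gives the corresponding result for the proximal multiplier method in finite-dimensional convex programming.
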